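\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Solve}{\mathrm{Solve}}
\newcommand{\Step}{\mathrm{Step}}
\newcommand{\Debias}{\mathrm{Debias}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Recursive Sliding for Non-smooth Decentralized Saddle-Point Problems: $O(1/\varepsilon)$ Rounds with a Total Oracle Cost Independent of the Number of Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

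\begin{abstract}
We consider the saddle-point problem for an average of $m$ Lipschitz convex-concave functions on compact convex subsets of Euclidean space. The functions are held by the nodes of a fixed network of diameter $\Delta$. Sliding methods reach accuracy $\eps$ in a number of communication rounds proportional to $1/\eps$, and spend about $1/\eps^2$ subgradient calls at every node. We show that almost the same number of calls suffices for the whole network. For every fixed $\gamma>0$, a randomized method reaches expected duality gap $\eps$ with $O(\Delta/\eps)$ rounds and $O(\eps^{-2-\gamma})$ calls in total, both in expectation and with constants independent of $m$ and of the dimension. Up to the factor $\eps^{-\gamma}$, this is the oracle cost of a single function on a single machine. The subgradients may be stochastic with finite variance, and the noise does not affect the number of rounds. The method communicates along a spanning tree. The saving concerns the number of calls, not parallel running time.
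\end{abstract}

\section{Introduction}

A decentralized method for a non-smooth saddle-point problem (SPP) consumes two resources: communication rounds and calls of the local subgradient oracles. This paper asks whether both can be kept near their minimal values at once. Write $\kappa=MR/\eps$, where $M$ is the Lipschitz constant, $R$ the radius of the domain and $\eps$ the accuracy.

The cost of each resource alone is understood. Stochastic descent-ascent with one random node per step makes $O(\kappa^2)$ calls in total \cite{njls}. In high dimension this is necessary even for a single function \cite{ny}. That method, however, communicates $\kappa^2$ times. Communication sliding \cite{llz,scaman} needs only $O(\sqrt\chi\,\kappa)$ rounds for minimization, where $\chi$ is the condition number of the network. Kuruzov, Rogozin, Yarmoshik and Gasnikov \cite{source} obtained this number of rounds for SPP from the mirror-prox sliding of \cite{lo}. Time-varying networks and stochastic oracles were treated in \cite{kbgf,dg}. In high dimension and for span-based methods, $\Omega(\sqrt\chi\,\kappa)$ rounds are necessary on path networks, whose diameter $\Delta$ is of order $\sqrt\chi$ \cite{scaman}.

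All these sliding methods make about $\kappa^2$ calls \emph{at each node}, hence $m\kappa^2$ in total. In \cite{source,dg} this oracle cost is described as optimal. But the classical lower bound only forces $\kappa^2$ calls somewhere in the network. We show that nearly the whole factor $m$ can be saved. For exact oracles the orders are as follows, with $\gamma>0$ arbitrary and fixed and our bounds holding in expectation.

\begin{center}
\begin{tabular}{lcc}
\hline
Method & Rounds & Calls in the whole network\\
\hline
Stochastic descent-ascent \cite{njls} & $\Delta\kappa^2$ & $\kappa^2$\\
Mirror-prox sliding \cite{source} & $\sqrt\chi\,\kappa$ & $m(\kappa^2+\sqrt\chi\,\kappa)$\\
Recursive sliding (Corollary \ref{cor:main}) & $\Delta\kappa$ & $\kappa^{2+\gamma}$\\
\hline
\end{tabular}
\end{center}

For minimization there is a direct route to bounds of this kind. One applies an accelerated method to the average of the Moreau envelopes, using the gradient estimator of Asi et al.\ \cite{asi}. For SPP the smoothed operator has Lipschitz constant of order $1/\eps$, and extragradient methods take $1/\eps^2$ iterations on it. Results on finite-sum and federated variational inequalities, such as \cite{kbs,zhou,novoselov}, also assume Lipschitz operators. The known $O(1/\eps)$-round methods for non-smooth SPP instead let every node maintain variables that depend on the entire history of the run. Maintaining them costs $\kappa^2$ calls per node.

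Our method does not maintain these variables. It describes the multipliers of all nodes by one short \emph{program}, which a randomly chosen node can execute from scratch. A recursion keeps the program cheap. When a subproblem is finished, everything computed inside it is discarded and replaced by a single local proximal step. The main work is to show that these replacements preserve the accuracy.

The construction uses several known tools. Proximal steps on a primal-dual operator with multipliers in $L^2$ go back to Rockafellar and Wets \cite{rock,rw}. We reduce bias by randomized multilevel Monte Carlo \cite{giles,rg}, which was applied to proximal points in \cite{asi}. Small residuals are obtained by the recursive regularization of Allen-Zhu \cite{az}, extended to smooth SPP by Chen and Luo \cite{cl}. Means are estimated with control variates as in \cite{jz}. The trade-off between recursion depth and overhead resembles that in \cite{cohen}.

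\textbf{Problem statement.} We solve
\begin{equation}\label{eq:spp}
\min_{x\in X}\max_{y\in Y}\ f(x,y),\qquad f=\frac1m\sum_{i=1}^m f_i,
\end{equation}
where $X,Y$ are compact convex sets and $Z=X\times Y\subset\R^d$. Only node $i$ has an oracle for $f_i$. The $m\ge2$ nodes form a fixed connected undirected graph of diameter $\Delta$. In one round, each node may send a message to each neighbor. Accuracy is measured by
\[
\operatorname{Gap}(\hat x,\hat y)=\max_{y\in Y}f(\hat x,y)-\min_{x\in X}f(x,\hat y).
\]

\textbf{Notations.} All norms are Euclidean or Hilbert norms, and $P_Z$ is the projection onto $Z$. For a random element $\xi$ we put $|\xi|_2=(\E\|\xi\|^2)^{1/2}$. The letter $C$ denotes absolute constants. For $z=(x,y)$ and $z'=(x',y')$ in $Z$, let
\[
\phi_i(z,z')=f_i(x,y')-f_i(x',y),\qquad \phi=\frac1m\sum_i\phi_i .
\]
Thus $\phi_i(z,z')=-\phi_i(z',z)$ and $\operatorname{Gap}(z)=\max_{z'\in Z}\phi(z,z')$.

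\textbf{Paper organization.} Section \ref{sec:method} constructs the method for a family of strongly monotone inclusions and bounds its error and cost. Section \ref{sec:dec} implements it on the network, passes to the duality gap and proves the main result. Section \ref{sec:disc} discusses the limitations, and Section \ref{sec:concl} concludes.

\section{The recursive sliding method}\label{sec:method}

The following assumptions are in force throughout the paper.

\begin{assumption}\label{as:f}
Each $f_i$ is convex in $x$, concave in $y$ and $M_i$-Lipschitz on $Z$, with $\frac1m\sum_iM_i^2\le M^2$.
\end{assumption}

\begin{assumption}\label{as:oracle}
A call at node $i$ and point $z\in Z$ returns $\mathcal H_i(z;\zeta)$, where $\mathcal H_i$ is measurable and $\zeta$ is a new independent seed, uniform on $[0,1]$. Its mean is $(g_x,-g_y)$, where $g_x$ is a subgradient of $f_i$ in $x$ and $g_y$ is a supergradient in $y$ at $z$. Moreover, $\E\|\mathcal H_i(z;\zeta)\|^2\le M_i^2+\sigma_i^2$ and $\frac1m\sum_i\sigma_i^2\le\sigma^2$.
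\end{assumption}

An exact oracle corresponds to $\sigma=0$. Until Section \ref{sec:main} we scale the functions so that $M=1$, and we write $\nu^2=1+\sigma^2$.

\medskip\noindent\textbf{Local steps.} For $a\in Z$ define
\[
A_i(a)=\{s\in\R^d:\ \phi_i(a,z)\le\ip{s,a-z}\ \text{ for all }z\in Z\},
\]
and let $A_i(a)=\emptyset$ for $a\notin Z$. The mean of $\mathcal H_i(a;\zeta)$ belongs to $A_i(a)$. Antisymmetry of $\phi_i$ makes $A_i$ monotone. Also, $\phi_i(\cdot,z)$ is $\sqrt2M_i$-Lipschitz.

For $\mu>0$ and $c=(c_x,c_y)\in\R^d$, let $a$ be the saddle point of $\mu f_i(x,y)+\frac12\|x-c_x\|^2-\frac12\|y-c_y\|^2$ on $Z$. By its optimality conditions, $S_i^\mu(c):=(c-a)/\mu$ solves
\begin{equation}\label{eq:yosida}
s\in A_i(c-\mu s).
\end{equation}
Solutions $s,s'$ for two arguments $c,c'$ satisfy $\ip{s-s',c-c'}\ge\mu\|s-s'\|^2$. Hence the solution is unique, and $S_i^\mu$ is monotone and $1/\mu$-Lipschitz. Node $i$ approximates it with $K$ calls:
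\begin{equation}\label{eq:local}
a_1=P_Z(c),\qquad a_{t+1}=P_Z\Big(\frac{ta_t+c-\mu\mathcal H_i(a_t;\zeta_t)}{t+1}\Big),\qquad
\widehat S^{\mu}_{i,K}(c)=\frac{c-a_{K+1}}{\mu}.
\end{equation}
The next estimate is of a standard type. We need it to be uniform in $c$ and $\mu$.

\begin{lemma}\label{lem:local}
For all $c\in\R^d$, $\mu>0$ and $K\ge1$, we have $\E\|\widehat S^\mu_{i,K}(c)-S_i^\mu(c)\|^2\le12(M_i^2+\sigma_i^2)/K$.
\end{lemma}

\begin{proof}
Let $a^*=c-\mu S_i^\mu(c)$, $\psi(a)=\frac12\|a-c\|^2$, $\nu_i^2=M_i^2+\sigma_i^2$ and $E_t=\E\|a_t-a^*\|^2$. By \eqref{eq:yosida}, $\mu\phi_i(a,a^*)\ge\ip{c-a^*,a-a^*}$ for $a\in Z$. Equivalently,
\begin{equation}\label{eq:growth}
\mu\phi_i(a,a^*)+\psi(a)-\psi(a^*)\ge\tfrac12\|a-a^*\|^2 .
\end{equation}
Since $\psi(a^*)-\psi(a_1)\ge\frac12\|a_1-a^*\|^2$, we get $\|a_1-a^*\|^2\le\sqrt2\mu M_i\|a_1-a^*\|$. So $E_1\le2\mu^2M_i^2$.

Put $\xi_t=\mathcal H_i(a_t;\zeta_t)$. The point $a_{t+1}$ minimizes $\mu\ip{\xi_t,a}+\psi(a)+\frac t2\|a-a_t\|^2$ over $Z$, so
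\[
\mu\ip{\xi_t,a_{t+1}-a^*}+\psi(a_{t+1})-\psi(a^*)+\tfrac t2\|a_{t+1}-a_t\|^2+\tfrac{t+1}2\|a_{t+1}-a^*\|^2\le\tfrac t2\|a_t-a^*\|^2 .
\]
From $\E\ip{\xi_t,a_t-a^*}\ge\E\phi_i(a_t,a^*)$ we obtain
\[
\E\ip{\xi_t,a_{t+1}-a^*}\ge\E\big[\phi_i(a_{t+1},a^*)-(\|\xi_t\|+\sqrt2M_i)\|a_{t+1}-a_t\|\big].
\]
Now use \eqref{eq:growth}, Young's inequality and $\E(\|\xi_t\|+\sqrt2M_i)^2\le6\nu_i^2$. They give $(t+2)E_{t+1}\le tE_t+6\mu^2\nu_i^2/t$. Multiplying by $t+1$ and summing,
\[
(K+1)(K+2)E_{K+1}\le2E_1+12K\mu^2\nu_i^2\le12(K+1)\mu^2\nu_i^2 .\qedhere
\]
\end{proof}

\noindent\textbf{The lifted inclusion.} Let $\omega=(i,\zeta_1,\zeta_2,\dots)$ consist of a uniformly random node and a sequence of independent seeds. Let $L^2$ be the space of square-integrable $\R^d$-valued functions of $\omega$. The mean of $s\in L^2$ is written $\bar s$. From now on, $\E$ refers only to the randomness of the run of the algorithm, whose states are elements of the Hilbert space $\mathbb H=\R^d\times L^2$. We write $v=(v_z,v_s)$ for the components of $v\in\mathbb H$.

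Define
\[
\cA(z,s)=\big\{(\bar s,\ a-z):\ a\in L^2,\ s(\omega)\in A_i(a(\omega))\text{ for almost every }\omega\big\}.
\]
This operator is monotone, because
\[
\ip{\bar s-\bar s',z-z'}+\ip{a-a'-(z-z'),s-s'}=\ip{a-a',s-s'}\ge0 .
\]
A \emph{$\mu$-operator} is an operator $\cB=\cA+\mu I-v$ with $v\in\mathbb H$. It is $\mu$-strongly monotone. By \eqref{eq:yosida},
\begin{equation}\label{eq:graph}
r\in\cB(z,s)\quad\Longleftrightarrow\quad r_z=\bar s+\mu z-v_z\ \text{ and }\ s=S^\mu(z+v_s+r_s),
\end{equation}
where $S^\mu$ acts at each $\omega$ as $S_i^\mu$. The map $z\mapsto\overline{S^\mu(z+v_s)}+\mu z-v_z$ is Lipschitz and strongly monotone on $\R^d$. So $\cB$ has exactly one zero.

We measure the quality of a vector $z\in\R^d$ by the backward error
\begin{equation}\label{eq:err}
\err_\cB(z)=\inf\Big\{\Big(1+\frac1\mu\Big)\|z-w_z\|+\frac2\mu\|r\|:\ w\in\mathbb H,\ r\in\cB(w)\Big\}.
\end{equation}
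If this error is small, the multipliers of all nodes can be recovered from $z$ and $v_s$.

\begin{lemma}\label{lem:err}
Let $\cB=\cA+\mu I-v$ have the zero $p$.
\begin{enumerate}
\item For every $z\in\R^d$, $\ \|(z,S^\mu(z+v_s))-p\|\le\err_\cB(z)$.
\item If $\widetilde\cB=\cB+(e,0)$ has the zero $\tilde p$, then $\|\tilde p-p\|\le\|e\|/\mu$ and $\err_\cB\le\err_{\widetilde\cB}+2\|e\|/\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r\in\cB(w)$. Strong monotonicity gives $\|w-p\|\le\|r\|/\mu$. By \eqref{eq:graph}, $\|S^\mu(z+v_s)-w_s\|\le(\|z-w_z\|+\|r\|)/\mu$. Adding these two bounds and $\|z-w_z\|$ proves the first claim. The second follows from $-(e,0)\in\cB(\tilde p)$ and from \eqref{eq:err}.
\end{proof}

\noindent\textbf{Programs.} A \emph{program} is a finite list of instructions. Each instruction defines an element of $L^2$, called a \emph{register}. The zero register is always available. A new register is one of the following:
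\begin{itemize}
\item a linear combination of earlier registers;
\item the function $\omega\mapsto\widehat S^\mu_{i,K}(z+c(\omega))$, where $z$ is a stored vector, $c$ is an earlier register, and \eqref{eq:local} uses the first $K$ seeds not used by earlier instructions.
\end{itemize}
Apply Lemma \ref{lem:local} conditionally on $i$ and the earlier seeds. It shows that a register $s$ of the second kind satisfies
\begin{equation}\label{eq:register}
\|s-S^\mu(z+c)\|^2\le12\nu^2/K\qquad\text{in }L^2 .
\end{equation}

The \emph{cost} of a program is the sum of its numbers $K$. To \emph{execute} it, we choose a node uniformly at random, and this node carries out all instructions with its own oracle. An execution makes as many calls as the cost. It yields the values of all registers at one new independent $\omega$. Appending or deleting an instruction needs no calls.

A point $w\in\mathbb H$ is \emph{represented} if $w_z$ is stored and $w_s$ is a register. Linear combinations of represented points can be represented without increasing the cost.

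\medskip\noindent\textbf{The algorithm.} Fix an integer $q\ge1$ and set
\begin{equation}\label{eq:par}
b=2^q,\quad \mu_\ell=2^7b^{-\ell},\quad \alpha=2^{-12},\quad \theta_j=\frac{2^{j-1}}b,\quad T_j=\frac{64}{\theta_j},\quad \eta_j=\frac{\theta_j}{2^{24}4^jq^4},\quad \eta_*=\frac1{2^{18}b^2}.
\end{equation}
The input of $\Solve_\ell$ consists of a represented point $u_0=(z_0,s_0)$, a register $v_s$, a vector $g\in\R^d$ and a tolerance $\delta>0$. With $\mu=\mu_\ell$, this input \emph{defines} the operator
\begin{equation}\label{eq:input}
\cB=\cA+\mu I-v,\qquad v=(\bar s_0-g,\ v_s).
\end{equation}
The algorithm does not know $\bar s_0$ or $v_z$. It knows their difference $g$, so it only has to estimate means of differences $s-s_0$.

A $b\mu$-operator $\cC=\cA+b\mu I-v'$ is \emph{admissible} if $v'-v$ is represented. All operators passed to $\Step$ and $\Debias$ below are admissible. These two subroutines use the data $\ell,\mu,u_0,g,\delta$ of the invocation of $\Solve$ that calls them. We write $I-w$ for the map $u\mapsto u-w$.

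\begin{algorithm}[H]
\caption{Recursive sliding, $\Solve_\ell(u_0,v_s,g,\delta)$}\label{alg:solve}
\begin{algorithmic}[1]
\STATE If $\ell=0$, return $z=-g/\mu_0$. Otherwise set $\cB_0=\cB$.
\FOR{$j=1,\dots,q$}
\STATE Set $w=u_{j-1}$.
\STATE Repeat $T_j$ times: $\ w\leftarrow\Debias\big(\cB_{j-1}+(1-\theta_j)b\mu(I-w),\ w,\ \eta_j\big)$.
\STATE Set $u_j=w$ and $\cB_j=\cB_{j-1}+2^{j-1}\mu(I-u_j)$.
\ENDFOR
\STATE Let $z$ be the first component of $\Step(\cB_q,u_q,\eta_*)$.
\STATE Delete all instructions appended during this invocation and return $z$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{$\Step(\cC,w,\eta)$, for an admissible $\cC=\cA+b\mu I-v'$ and a represented $w$}\label{alg:step}
\begin{algorithmic}[1]
\STATE Execute the program $n=\lceil9/(\alpha\eta b^2\mu^2)\rceil$ times. Let $\hat d$ be the sample mean of $w_s-s_0$.
\STATE Compute $z=\Solve_{\ell-1}\big(w,\ v'_s,\ g+\hat d-(v'-v)_z,\ \sqrt\eta\,\delta\big)$.
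\STATE Append the register $s=\widehat S^{b\mu}_{i,K}(z+v'_s)$ with $K=\lceil12\nu^2/(\alpha\eta\delta^2)\rceil$. Return $(z,s)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{$\Debias(\cC,w,\eta)$}\label{alg:debias}
\begin{algorithmic}[1]
\STATE Draw an independent $L\in\{0,\dots,q\}$ with $\mathbb P(L\ge h)=2^{-h}$ for $0\le h\le q$. Set $w^{-1}=w$.
\STATE For $h=0,\dots,L$ compute $w^h=\Step(\cC,w^{h-1},2^{-h}\eta)$.
\STATE Return $\hat w=w^0+\sum_{h=1}^L2^h(w^h-w^{h-1})$.
\end{algorithmic}
\end{algorithm}

Oracle calls are made only in line 1 of Algorithm \ref{alg:step}, which we call a \emph{sampling phase}. The operator $\cB_j$ is a $2^j\mu$-operator.

\medskip\noindent\textbf{Accuracy.} We prove by induction on $\ell$ that for every input
\begin{equation}\label{eq:H}
\E\,\err_\cB(z)^2\le\alpha\big(\|u_0-p_0\|^2+\delta^2\big),
\end{equation}
where $z$ is the output of $\Solve_\ell$ and $p_0$ is the zero of $\cB$. In the next three lemmas we fix an invocation at level $\ell\ge1$ and assume \eqref{eq:H} at level $\ell-1$. Put
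\[
\Gamma(p)=\delta^2+\|p-u_0\|^2 .
\]
The function $\sqrt\Gamma$ is $1$-Lipschitz. In Lemmas \ref{lem:step} and \ref{lem:debias}, expectations are conditional on everything that precedes the call.

\begin{lemma}\label{lem:step}
Let $p$ be the zero of $\cC$, let $0<\eta\le1$, and let $(z,s)=\Step(\cC,w,\eta)$. Then both $\E\,\err_\cC(z)^2$ and $\E\|(z,s)-p\|^2$ are at most
\[
9\alpha\big(\|w-p\|^2+\eta\Gamma(p)\big).
\]
\end{lemma}

\begin{proof}
Let $e=\hat d-(\bar w_s-\bar s_0)$. By \eqref{eq:input}, the input in line 2 defines the operator $\widetilde\cC=\cC+(e,0)$. The executions are independent, so $\E\|e\|^2\le\|w-u_0\|^2/n$. The choice of $n$ gives
\[
\frac{3|e|_2}{b\mu}\le\sqrt{\alpha\eta}\,\big(\|w-p\|+\|p-u_0\|\big).
\]
Apply \eqref{eq:H} conditionally on $e$, and then Lemma \ref{lem:err}(2):
\[
|\err_\cC(z)|_2\le\sqrt\alpha\Big(\|w-p\|+\frac{|e|_2}{b\mu}+\sqrt\eta\,\delta\Big)+\frac{2|e|_2}{b\mu}.
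\]
By Lemma \ref{lem:err}(1) and \eqref{eq:register}, $\|(z,s)-p\|\le\err_\cC(z)+\sqrt{\alpha\eta}\,\delta$. So both $|\err_\cC(z)|_2$ and $|(z,s)-p|_2$ are at most
\[
\sqrt\alpha\,\big(2\|w-p\|+2\sqrt\eta\,\delta+\sqrt\eta\,\|p-u_0\|\big).
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

The error of $\Step$ may be systematic, and would then grow linearly over $b$ proximal steps. After debiasing, it is the squared errors that add up.

\begin{lemma}\label{lem:debias}
Let $p$ be the zero of $\cC$, let $0<\eta\le1$, and let $\hat w=\Debias(\cC,w,\eta)$. Then
\[
\E\|\hat w-p\|^2+b\,\|\E\hat w-p\|^2\le\tfrac12\big(\|w-p\|^2+q^2\eta\Gamma(p)\big).
\]
\end{lemma}

\begin{proof}
For the analysis, generate all of $w^0,\dots,w^q$ independently of $L$. Put $D=\|w-p\|$, $\Gamma=\Gamma(p)$, $\beta=9\alpha\le\frac14$ and $E_h=\E\|w^h-p\|^2$. Lemma \ref{lem:step} gives $E_h\le\beta(E_{h-1}+2^{-h}\eta\Gamma)$ with $E_{-1}=D^2$. By induction,
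\[
E_h\le\beta\big(4^{-h}D^2+2^{1-h}\eta\Gamma\big).
\]
Since $\E\hat w=\E w^q$, we have $b\|\E\hat w-p\|^2\le bE_q\le\beta(D^2+2\eta\Gamma)$. Next, $|2^h\mathbf 1_{L\ge h}|_2=2^{h/2}$, so Minkowski's inequality gives
\begin{align*}
|\hat w-p|_2&\le\sqrt{E_0}+\sum_{h=1}^q2^{h/2}\big(\sqrt{E_h}+\sqrt{E_{h-1}}\big)\\
&\le(1+\sqrt2)\sqrt\beta\sum_{h=0}^q\big(2^{-h/2}D+\sqrt{2\eta\Gamma}\big)\le9\sqrt\beta\,\big(D+q\sqrt{\eta\Gamma}\big).
\end{align*}
The left side of the claim is therefore at most $164\beta(D^2+q^2\eta\Gamma)$, and $164\beta<\frac12$.
\end{proof}

Let $p_j$ be the zero of $\cB_j$, and put $\tau_j=\|u_j-p_{j-1}\|$ for $1\le j\le q$. We have $2^{j-1}\mu(u_j-p_j)\in\cB_{j-1}(p_j)$. Monotonicity gives $\ip{u_j-p_j,p_j-p_{j-1}}\ge0$, and hence
\begin{equation}\label{eq:anchor}
\|u_j-p_j\|\le\tau_j,\qquad\|p_j-p_{j-1}\|\le\tau_j .
\end{equation}

\begin{lemma}\label{lem:stages}
Let $\Lambda=\sqrt{\Gamma(p_0)}$ and $\rho=2^{-9}$. For $1\le j\le q$,
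\[
|\tau_j|_2\le\rho\Lambda\Big(4^{-j}+\frac{2^{-j}}q\Big),\qquad \E\,\Gamma(p_j)\le4\Lambda^2 .
\]
In particular, $\sum_{j=1}^q2^j|\tau_j|_2\le2\rho\Lambda$.
\end{lemma}

\begin{proof}
Consider one repetition of line 4 of Algorithm \ref{alg:solve}, conditionally on its past. Write $\theta=\theta_j\in[1/b,1/2]$. Let $p$ be the zero of the operator passed to $\Debias$, and let $P=\|p-p_{j-1}\|^2$. We have $(1-\theta)b\mu(w-p)\in\cB_{j-1}(p)$, and $\cB_{j-1}$ is $\theta b\mu$-strongly monotone. Thus $\ip{w-p,p-p_{j-1}}\ge\theta P$, which gives
\begin{equation}\label{eq:firm}
\|w-p\|^2+(1+2\theta)P\le\|w-p_{j-1}\|^2 .
\end{equation}
Using $1/\theta\le b$, Lemma \ref{lem:debias} and $\Gamma(p)\le2P+2\Gamma(p_{j-1})$, we get
\begin{align*}
\E\|\hat w-p_{j-1}\|^2&\le(1+\theta)P+\theta^{-1}\|\E\hat w-p\|^2+\E\|\hat w-p\|^2\\
&\le(1+\theta+q^2\eta_j)P+\tfrac12\|w-p\|^2+q^2\eta_j\Gamma(p_{j-1})\\
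&\le(1-\theta/4)\|w-p_{j-1}\|^2+q^2\eta_j\Gamma(p_{j-1}).
\end{align*}
The last line uses \eqref{eq:firm}, $q^2\eta_j\le\theta/2$ and $1+\frac32\theta\le(1-\theta/4)(1+2\theta)$.

Iterate this bound $T_j=64/\theta$ times, and take full expectations and square roots. Since $\exp(-8)\le\rho/4$ and $4q^2\eta_j/\theta=(\rho2^{-j}/(4q))^2$,
\begin{equation}\label{eq:stage}
|\tau_j|_2\le\frac\rho4\,|u_{j-1}-p_{j-1}|_2+\frac{\rho2^{-j}}{4q}\sqrt{\E\,\Gamma(p_{j-1})}.
\end{equation}

Now argue by induction on $j$. For $j=1$, \eqref{eq:stage} gives the first claim because $\|u_0-p_0\|\le\Lambda$. For $j\ge2$, \eqref{eq:anchor}, \eqref{eq:stage} and $\rho\le1$ give
\[
|\tau_j|_2\le\frac14\rho\Lambda\Big(4^{1-j}+\frac{2^{1-j}}q\Big)+\frac{\rho2^{-j}\Lambda}{2q}=\rho\Lambda\Big(4^{-j}+\frac{2^{-j}}q\Big).
\]
In both cases \eqref{eq:anchor} yields $\sqrt{\E\,\Gamma(p_j)}\le\Lambda+\sum_{h=1}^j|\tau_h|_2\le2\Lambda$.
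\end{proof}

\begin{theorem}\label{th:acc}
With the parameters \eqref{eq:par}, inequality \eqref{eq:H} holds for every $\ell\ge0$ and every input.
\end{theorem}

\begin{proof}
Let $\ell=0$ and $p_0=(z^*,s^*)$. By \eqref{eq:graph} and \eqref{eq:input}, $\mu_0z^*=\bar s_0-g-\bar s^*$. So $\|z-z^*\|\le\|u_0-p_0\|/\mu_0$. Take $w=p_0$ and $r=0$ in \eqref{eq:err}. Since $(1+1/\mu_0)/\mu_0\le\sqrt\alpha$, this proves \eqref{eq:H}.

Let $\ell\ge1$, and assume \eqref{eq:H} at level $\ell-1$. Take any $w\in\mathbb H$ and $r'\in\cB_q(w)$. Then
\[
r=r'-\mu\sum_{j=1}^q2^{j-1}(w-u_j)\in\cB(w).
\]
By strong monotonicity of $\cB_q$ and \eqref{eq:anchor},
\[
\|w-u_j\|\le\|w-p_q\|+\|p_q-p_j\|+\|p_j-u_j\|\le\frac{\|r'\|}{b\mu}+\sum_{h=j}^q\tau_h .
\]
Hence $\|r\|\le2\|r'\|+\mu\sum_{h=1}^q2^h\tau_h$. Insert this into \eqref{eq:err}, use $1+1/\mu\le b(1+1/(b\mu))$, and take the infimum over $(w,r')$:
\begin{equation}\label{eq:transfer}
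\err_\cB(z)\le2b\,\err_{\cB_q}(z)+2\sum_{h=1}^q2^h\tau_h .
\end{equation}
For the last call of $\Step$, Lemmas \ref{lem:step} and \ref{lem:stages} and \eqref{eq:anchor} give
\[
\E\,\err_{\cB_q}(z)^2\le9\alpha\big(|\tau_q|_2^2+4\eta_*\Lambda^2\big)\le72\alpha\,\frac{\rho^2\Lambda^2}{b^2}\le\frac{\rho^2\Lambda^2}{b^2}.
\]
So \eqref{eq:transfer} and Lemma \ref{lem:stages} yield $|\err_\cB(z)|_2\le6\rho\Lambda\le\sqrt\alpha\,\Lambda$, which is \eqref{eq:H}.
\end{proof}

\noindent\textbf{Cost.} The natural cost of an invocation is $(\mu\delta)^{-2}$. The inverse squared tolerances of its children sum to about $b^2/\delta^2$, but their operators are $b$ times more strongly monotone. These two effects cancel, so all levels of the recursion cost nearly the same.

\begin{theorem}\label{th:cost}
Run $\Solve_k$ with $k\ge1$, an empty program and $\delta=1$. The expected number of sampling phases is at most $2(257b)^k$. The expected total number of oracle calls is at most $C^k\nu^2q^{6k+5}b^{2k+3}$.
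\end{theorem}

\begin{proof}
Consider one invocation at a level $\ell\ge1$. Let $N$ be the number of calls of $\Step$ that belong to it, and let $W$ be the sum of $1/\eta$ over these calls. Both depend only on its own draws of $L$. By \eqref{eq:par},
\[
\sum_{j=1}^qT_j\le128b,\qquad\sum_{j=1}^q\frac{T_j}{\eta_j}=2^{32}q^5b^2 .
\]
One call of $\Debias$ with parameter $\eta_j$ makes at most two calls of $\Step$ on average. It contributes $(q+1)/\eta_j$ to $W$ on average, and never more than $2b/\eta_j$. Including the last call of $\Step$,
\begin{equation}\label{eq:counts}
\E N\le257b,\qquad\E W\le2^{34}q^6b^2,\qquad W\le2^{34}q^5b^3 .
\end{equation}
Each call of $\Step$ has one sampling phase and one child invocation. So the expected number of phases is at most $\sum_{h=1}^k(257b)^h\le2(257b)^k$.

All tolerances are at most $1$, $\nu\ge1$ and $b\mu\le2^7$. Hence rounding up in Algorithm \ref{alg:step} at most doubles $n$ and $K$. An invocation with tolerance $\delta$ therefore appends instructions of total cost at most $C\nu^2W/\delta^2$.

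During the sampling phases of this invocation, the program contains only its own instructions and those of its ancestors, because all others have been deleted. The squared tolerance at least doubles from a child to its parent. By \eqref{eq:counts}, the cost of the program is thus always at most $C\nu^2q^5b^3/\delta^2$. The invocation executes the program at most $CW/(b\mu)^2$ times. So its own phases make, in expectation, at most
\begin{equation}\label{eq:direct}
C\nu^2q^{11}b^3\,(\mu\delta)^{-2}
\end{equation}
oracle calls.

Call $(\mu\delta)^{-2}$ the weight of the invocation. The weights of its children sum to $(W/b^2)(\mu\delta)^{-2}$. By \eqref{eq:counts}, the expected total weight at depth $h$ is at most $(2^{34}q^6)^h\mu_k^{-2}$. It remains to sum \eqref{eq:direct} over $h=0,\dots,k-1$ and use $\mu_k^{-2}\le b^{2k}$.
\end{proof}

\section{Recursive sliding for decentralized optimization}\label{sec:dec}

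\subsection{Implementation on the network}\label{sec:net}

Fix a root and a breadth-first spanning tree. The tree and the sizes of its subtrees can be computed in $O(\Delta)$ rounds. The root runs Algorithm \ref{alg:solve}, and every node keeps a copy of the program.

In a sampling phase, the changes to the program are sent down the tree, together with the number of executions assigned to each subtree. Each node splits this number between itself and the subtrees of its children by a multinomial draw, with probabilities proportional to their sizes. This is equivalent to choosing $n$ independent uniform nodes. The chosen nodes execute the program, and the results are summed on the way back. A phase takes at most $2\Delta$ rounds.

Between two consecutive phases, at most one new instruction of the second kind survives deletion. The structure of the program and all its scalar coefficients are determined by the parameters and the draws of $L$. So a message consists of at most one vector in $\R^d$ and $O(k)$ integers. An execution makes the same number of calls at every node. Hence each node bears exactly the fraction $1/m$ of the expected number of calls.

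\subsection{From the inclusion to the duality gap}

We apply the method with zero input, that is, to $\cB=\cA+\mu_kI$.

\begin{lemma}\label{lem:gap}
Let $M=1$ and $z=\Solve_k(0,0,0,1)$. Let $Z'\subset Z$ be a compact set that contains a saddle point of $f$, and let $\varrho=\max_{z'\in Z'}\|z'\|$. Then
\[
\E\max_{z'\in Z'}\phi(P_Zz,z')\le\frac{\mu_k}3\,(2+\varrho^2).
\]
\end{lemma}

\begin{proof}
Write $\mu=\mu_k$, $B=\sqrt{2+\varrho^2}$ and $Q(z)=\max_{z'\in Z'}\phi(P_Zz,z')$. Since $Z'$ contains a saddle point, $Q\ge0$.

Let $r\in\cA(w)$ and $a=w_z+r_s$. Then $r_z=\bar w_s$, and almost surely $a\in Z$ and $w_s\in A_i(a)$. For any $z\in\R^d$ and $z'\in Z'$,
\[
\phi_i(P_Zz,z')\le\phi_i(a,z')+\sqrt2M_i\|z-a\|\le\ip{w_s,a-z'}+\sqrt2M_i\|z-a\| .
\]
Average over $\omega$, and use $\frac1m\sum_iM_i^2\le1$ and $\varrho\|r_z\|+\sqrt2\|r_s\|\le B\|r\|$. This gives
\begin{equation}\label{eq:Q}
Q(z)\le\ip{r,w}+B\|r\|+\sqrt2\,\|z-w_z\| .
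\end{equation}
For the zero $p_0$ of $\cB$ we may take $w=p_0$, $r=-\mu p_0$ and $z=w_z$. Then \eqref{eq:Q} shows that $\|p_0\|\le B$. By Theorem \ref{th:acc}, the output satisfies $\E\,\err_\cB(z)^2\le\alpha(B^2+1)\le(B/32)^2$.

Now take any $r'\in\cB(w)$, and let $E=(1+1/\mu)\|z-w_z\|+2\|r'\|/\mu$. Apply \eqref{eq:Q} with $r=r'-\mu w$:
\[
Q(z)\le(\|r'\|+\mu B)\|w\|-\mu\|w\|^2+B\|r'\|+B\|z-w_z\|\le\mu\Big(\frac{B^2}4+\frac74BE+\frac{E^2}{16}\Big).
\]
Here we maximized over $\|w\|$ and used $\|r'\|\le\mu E/2$ and $\|z-w_z\|\le\mu E$. Taking the infimum replaces $E$ by $\err_\cB(z)$. Therefore $\E Q(z)\le\mu B^2(\frac14+\frac7{128}+2^{-14})\le\mu B^2/3$.
\end{proof}

\subsection{Main result}\label{sec:main}

We return to a general Lipschitz constant $M$.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:f} and \ref{as:oracle} hold with known $M$ and $\sigma$. Let $Z$ lie in a known ball of radius $R$, and let $\kappa=MR/\eps\ge2$. For every integer $k\ge1$, recursive sliding of depth $k$ with $q=\lceil k^{-1}\log_2(2^7\kappa)\rceil$ delivers to all nodes a common point $\hat z\in Z$ with $\E\operatorname{Gap}(\hat z)\le\eps$. The number of communication rounds and the number of oracle calls summed over all nodes satisfy
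\[
\E N_{\mathrm{rounds}}\le C^k\Delta\kappa,\qquad
\E N_{\mathrm{calls}}\le\frac{(M^2+\sigma^2)R^2}{\eps^2}\cdot\kappa^{3/k}\,(C\log\kappa)^{6k+5},
\]
where $C$ is an absolute constant. Each node makes $\E N_{\mathrm{calls}}/m$ calls in expectation.
\end{theorem}

\begin{proof}
Move the center of the ball to the origin, divide the variables by $R$, and divide the functions by $MR$. Then $M$ and $R$ become $1$, $\nu^2$ becomes $1+\sigma^2/M^2$, and the required accuracy becomes $1/\kappa$. Let $\hat z=P_Z\,\Solve_k(0,0,0,1)$.

The choice of $q$ gives $2^7\kappa\le b^k\le2^{k+7}\kappa$. So $\mu_k\le1/\kappa$, and Lemma \ref{lem:gap} with $Z'=Z$ proves the accuracy. We also have $b\le2^8\kappa^{1/k}$ and $q\le9\log_2\kappa$. The complexity bounds now follow from Theorem \ref{th:cost} and Section \ref{sec:net}.
\end{proof}

\begin{corollary}\label{cor:main}
Under the conditions of Theorem \ref{th:main}, for every $\gamma>0$ the accuracy $\E\operatorname{Gap}(\hat z)\le\eps$ is reached with
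\[
\E N_{\mathrm{rounds}}=O\Big(\Delta\frac{MR}\eps\Big),\qquad
\E N_{\mathrm{calls}}=O\Big(\frac{(M^2+\sigma^2)R^2}{\eps^2}\Big(\frac{MR}\eps\Big)^{\gamma}\Big),
\]
where the constants depend only on $\gamma$. Alternatively, as $\kappa\to\infty$, the two expectations can be kept simultaneously within a factor $\exp\big(O(\sqrt{\log\kappa\,\log\log\kappa})\big)$ of $\Delta\kappa$ and $(M^2+\sigma^2)R^2/\eps^2$, respectively.
\end{corollary}

\begin{proof}
Take $k=\lceil4/\gamma\rceil$ for the first claim, and $k=\lceil\sqrt{\log\kappa/\log\log\kappa}\,\rceil$ for the second.
\end{proof}

The usual restart argument transfers the result to the strongly convex-strongly concave case, with the accuracy criterion of \cite{dg}.

\begin{corollary}\label{cor:strong}
Let Assumptions \ref{as:f} and \ref{as:oracle} hold with known $M$ and $\sigma$. Let the average $f$ be $\lambda$-strongly convex in $x$ and $\lambda$-strongly concave in $y$, with known $\lambda$ and saddle point $z^*=(x^*,y^*)$. For every $\gamma>0$ and $0<\eps\le M^2/\lambda$, a point with $\E[f(\hat x,y^*)-f(x^*,\hat y)]\le\eps$ is found with
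\[
\E N_{\mathrm{rounds}}=O\Big(\frac{\Delta M}{\sqrt{\lambda\eps}}\Big),\qquad
\E N_{\mathrm{calls}}=O\Big(\frac{M^2+\sigma^2}{\lambda\eps}\Big(\frac{M}{\sqrt{\lambda\eps}}\Big)^{\gamma}\Big),
\]
where the constants depend only on $\gamma$.
\end{corollary}

\begin{proof}
For $z\in Z$ we have $\frac\lambda2\|z-z^*\|^2\le\phi(z,z^*)\le\sqrt2M\|z-z^*\|$. Put $R_t=2^{2-t}M/\lambda$ and $\eps_t=\lambda R_t^2/8$, so that $\kappa_t=MR_t/\eps_t=2^{t+1}$. Any $z_0\in Z$ satisfies $\|z_0-z^*\|\le R_0$.

Obtain $z_{t+1}$ by running the method with center $z_t$, scale $R_t$, accuracy $\eps_t$ and $k=\lceil4/\gamma\rceil$. Neither Lemma \ref{lem:gap} nor Theorem \ref{th:cost} requires $Z$ to lie in the corresponding ball. With $Z'=\{z^*\}$ the lemma gives
\[
\E\,\phi(z_{t+1},z^*)\le\frac{\eps_t}3\Big(2+\frac{\E\|z_t-z^*\|^2}{R_t^2}\Big).
\]
By induction, $\E\,\phi(z_{t+1},z^*)\le\eps_t$ and $\E\|z_{t+1}-z^*\|^2\le R_{t+1}^2$. Stop after the first run with $\eps_t\le\eps$. For this run $\kappa_t^2\le32M^2/(\lambda\eps)$, and the cost bounds of all the runs form geometric series.
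\end{proof}

\section{Discussion}\label{sec:disc}

In high dimension, $\Omega((M^2+\sigma^2)R^2/\eps^2)$ calls are necessary even if all $f_i$ coincide and communication is free \cite{ny}. The oracle bound of Corollary \ref{cor:main} is therefore optimal up to the factor $\kappa^\gamma$. Its round bound has the order of the lower bound of \cite{scaman} for span-based methods on path networks. On a general graph, $\Delta=O(\sqrt\chi\log m)$ for the condition number $\chi$ of the Laplacian \cite{cfm}. Our round bound can thus exceed that of \cite{source} by a factor $\log m$, as it does on expanders. The method also needs a root and a spanning tree, which gossip methods do not.

The theorem bounds work, or equivalently the number of stochastic samples. It gives no speedup in parallel time: a chosen node may perform a long local computation while the others are idle. For this reason it is consistent with lower bounds on the number of consecutive computation steps \cite{scaman,kbgf}.

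All guarantees hold in expectation, and the constants in \eqref{eq:par} are far too large for practical use. Each level of the recursion loses a constant factor in rounds and a polylogarithmic factor in calls. We do not know whether $O(\Delta\kappa)$ rounds can be combined with $\kappa^2\operatorname{polylog}\kappa$ calls for SPP.

\section{Conclusion}\label{sec:concl}

For Lipschitz convex-concave problems in Euclidean space over a fixed network, $O(\Delta/\eps)$ communication rounds do not require $1/\eps^2$ subgradient calls from every node. For each fixed $\gamma>0$, a randomized method attains this number of rounds with $O(\eps^{-2-\gamma}/m)$ calls per node, both in expectation, for exact or stochastic oracles. The proof describes the local multipliers by a program and uses a backward error estimate to replace each finished subproblem by a single instruction.

\end{document}
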